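\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\begin{document}

\title{Error-tolerant quartet phylogeny\\ without a guide tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Brown and Truszkowski proved that a phylogeny on $n$ taxa can be recovered in $O(n\log n)$ time, with probability $1-o(1)$, from quartets that are permanently and independently wrong with constant probability. We give a short, self-contained proof. Its main step shows that the topology of any four taxa can be decoded, with arbitrarily small error probability, using any sufficiently large constant number of other taxa. This removes the guide tree and the analysis of maximum quartet consistency. The proof treats every error rate below $1/2$ at once, gives a worst-case runtime bound, and lowers the failure probability to $2/n$.
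\end{abstract}

\section{Introduction}

A phylogeny can be built one taxon at a time, by using quartet queries to search for the edge where each new taxon belongs. Errors make this search difficult because they are permanent: asking about the same four taxa again gives the same answer. Brown and Truszkowski~\cite{BT} nevertheless showed that, if errors are independent, $O(n\log n)$ time suffices to find the true tree with probability $1-o(1)$.

Their algorithm gets new evidence about a question by varying the taxa it takes from the current tree. That tree must therefore be large and correct before the first insertion. They find such a \emph{guide tree} by maximum quartet consistency, and prove this method consistent by counting the trees within a given quartet distance of the true one. They also need a structure that lists unused quartets at each node, and a separate amplification step for high error rates.

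We get new evidence from arbitrary taxa, whose positions need not be known. A constant number of them is enough to decode any quartet (Lemma~\ref{lem-decode}). This one lemma replaces the guide tree, its consistency theorem, the lists and the amplification step, and lets us start from a single edge. We keep the search tree and the random walk of~\cite{BT}, but replace their separator and phase analysis of the search depth by the observation that at most four leaves are adjacent to the ends of an edge. For each fixed error rate below $1/2$, the resulting algorithm always takes $O(n\log n)$ time and fails with probability at most $2/n$. The failure bound in~\cite{BT} is of order $1/\log\log n$.

After related work and definitions, we treat error-free data and then add errors. The only results we quote are the inequalities of Markov and Hoeffding.

\section{Related work}

For error-free data, reconstruction from $O(n\log n)$ queries goes back to Pearl and Tarsi~\cite{PT} and Kannan {\it et al.}~\cite{KLW}. Wu {\it et al.}~\cite{Wu} gave polynomial-time voting algorithms for independent quartet errors, and Brown and Truszkowski~\cite{BT} reached the optimal runtime. Our comparisons are with the arXiv version of their paper.

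Emamjomeh-Zadeh and Kempe~\cite{EK} reconstruct rooted trees from $O(n\log n)$ noisy triplet queries. They bound queries rather than time, and assume that a repeated query receives an independent answer. Arvanitakis {\it et al.}~\cite{ACLM} recover an approximate tree from $O(n)$ randomly sampled noisy quartets. Neither result gives exact recovery under permanent errors.

Several of our tools are borrowed. The backtracking walk, with paths appended below the leaves, is due to Feige {\it et al.}~\cite{FRPU}. Our depth bound is a backwards analysis in the sense of Seidel~\cite{Seidel}. Eppstein {\it et al.}~\cite{EGS} combine these two techniques for geometric problems with non-permanent errors. Our decoder is a self-corrector in the spirit of Blum {\it et al.}~\cite{BLR}, and is related to quartet cleaning~\cite{Berry}, which repairs a complete set of quartets having few errors across each edge. Its proof intersects two conflicting splits, as is done in~\cite{BT} to bound the quartet distance from below.

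\section{Definitions}

A \emph{phylogeny} is an unrooted tree whose leaves are taxa and whose internal nodes have degree three. Let $T$ be the true phylogeny on a set $\mathcal S$ of $n$ taxa. For $S\subseteq\mathcal S$, the restriction $T|S$ is the subtree spanning $S$, with nodes of degree two suppressed. On four taxa it is one of the \emph{topologies} $ab|cd$, $ac|bd$, $ad|bc$, where $ab|cd$ means that an edge separates $a,b$ from $c,d$.

To \emph{attach} a taxon $x$ to an edge, we subdivide the edge and join $x$ to the new node. If $|S|\ge2$ and $x\notin S$, then $T|(S\cup\{x\})$ arises by attaching $x$ to a unique edge of $T|S$. We say that $x$ \emph{falls on} that edge.

Every set of four taxa has one fixed \emph{answer}, a topology that can be read in $O(1)$ time. The events that these answers disagree with $T$ are mutually independent, and each has probability at most $p$, for a known constant $p<1/2$. We assume nothing about which wrong topology is given. The range of $p$ is then best possible: at $p=1/2$, each answer could be taken from one of two trees by a fair coin.

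Throughout, $h=\lceil 2\log_2 n\rceil$, so that $2^{-h}\le n^{-2}$.

\subsection{Search tree}

Let $\pi_1,\dots,\pi_n$ be a uniformly random ordering of the taxa, independent of the errors, and let $T_i=T|\{\pi_1,\dots,\pi_i\}$.

Each edge $uv$ carries a \emph{label} $(a,a';b,b')$. If $u$ is internal, then $a$ and $a'$ are taxa lying one in each of the two directions from $u$ that lead away from $v$. If $u$ is a leaf, then $a=a'=u$. The taxa $b,b'$ play the same role at $v$. The single edge of $T_2$ has label $(\pi_1,\pi_1;\pi_2,\pi_2)$. Attaching $x$ to $uv$ through a new node $w$ replaces $uv$ by the edges $uw$, $wv$ and $wx$, which we label
\begin{equation}\label{eq-labels}
(a,a';b,x),\qquad (a,x;b,b'),\qquad (a,b;x,x).
\end{equation}
All other edges keep their labels, which remain valid.

\begin{definition}
The \emph{search tree} $Y_i$ has one node for each edge occurring in any of $T_2,\dots,T_i$. Its root is the edge of $T_2$, and the children of a replaced edge are the three edges that replaced it. A node with label $(a,a';b,b')$ \emph{accepts} a taxon $x$ not in $T_i$ if $T$ has both topologies
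\begin{equation}\label{eq-accept}
aa'|xb \qquad\text{and}\qquad ax|bb'.
\end{equation}
The first condition is omitted if $a=a'$, and the second if $b=b'$.
\end{definition}

The leaves of $Y_i$ are the edges of $T_i$. Note that $Y_i$ depends only on $T$ and $\pi$, and not on any answers.

\section{An algorithm for error-free data}

Fix $i$ with $2\le i<n$, and put $x=\pi_{i+1}$. For $2\le j\le i$, let $e_j$ be the edge of $T_j$ on which $x$ falls. To insert $x$ we must find $e_i$.

\begin{lemma}\label{lem-path}
The nodes of $Y_i$ that accept $x$ are $e_2,\dots,e_i$. With repetitions removed, they form the path from the root to the leaf $e_i$.
\end{lemma}

\begin{proof}
Let $uv$ be an edge of $T_j$ with label $(a,a';b,b')$. If $u$ is internal, then $a,a',b$ lie in the three different directions from $u$, and the topology on $\{a,a',b,x\}$ pairs $x$ with the one in whose direction $e_j$ lies. So the first condition in~\eqref{eq-accept} says that $e_j$ is $uv$ or lies beyond $v$. This is automatic if $u$ is a leaf. Likewise, the second says that $e_j$ is $uv$ or lies beyond $u$. Hence $e_j$ is the only accepting edge of $T_j$.

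Acceptance depends only on the label. Thus, if $e_j\ne e_{j-1}$, then $e_{j-1}$ is not in $T_j$ and $e_j$ is not in $T_{j-1}$, which makes $e_j$ a child of $e_{j-1}$. \qed
\end{proof}

Without errors, we can therefore start at the root and keep moving to the accepting child until we reach $e_i$. We attach $x$ there and update the search tree by~\eqref{eq-labels} in constant time. By the next lemma, all insertions together take $O(n\log n)$ time with probability at least $1-1/n$.

\subsection{The length of the search path}

\begin{lemma}\label{lem-depth}
The depth $d_i$ of $e_i$ in $Y_i$ satisfies $\Pr[d_i>3h]\le n^{-2}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-path}, $d_i=X_3+\dots+X_i$, where $X_j$ indicates that $e_j$ was created by attaching $\pi_j$. Equivalently, $X_j=1$ when $\pi_j$ is adjacent in $T_j$ to an end of $e_j$.

Condition on $\pi_{j+1},\dots,\pi_n$. This fixes $x$, $T_j$, $e_j$ and $X_{j+1},\dots,X_i$, while $\pi_j$ is uniform among the $j$ leaves of $T_j$. At most four leaves are adjacent to an end of $e_j$, so the conditional expectation of $2^{X_j}$ is at most $1+4/j$. Applying this for $j=3,4,\dots,i$ in turn gives
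\[
E[2^{d_i}]\le\prod_{j=3}^{i}\Bigl(1+\frac4j\Bigr)\le\exp\Bigl(4\sum_{j=3}^{n}\frac1j\Bigr)\le n^4 .
\]
By Markov's inequality, $\Pr[d_i>3h]\le n^4\,2^{-3h}\le n^{-2}$. \qed
\end{proof}

\section{Accounting for errors}

We first show how to find the topology of four taxa without reading their own answer. We then use this to test the conditions~\eqref{eq-accept} with new evidence each time.

\subsection{Decoding a quartet}

Let $Q=\{a,b,c,d\}$, and let $W$ be any set of $m\ge1$ other taxa, called \emph{witnesses}. Each partition of $Q\cup W$ into four groups $A\ni a$, $B\ni b$, $C\ni c$, $D\ni d$ defines a \emph{box}: the family of all sets with one taxon from each group, except $Q$ itself. Every set in a box thus contains a witness.

\begin{definition}
A phylogeny on $Q\cup W$ is \emph{plausible} if, in every box, it agrees with more than half of the answers. The pair $(Q,W)$ is \emph{spoiled} if $T|(Q\cup W)$ is not plausible, that is, if at least half of the answers in some box are wrong.
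\end{definition}

The procedure Decode$(Q,W)$ tries all phylogenies on $Q\cup W$ and returns the topology on $Q$ of a plausible one. If there is none, it returns an arbitrary topology. For constant $m$ this takes constant time.

\begin{lemma}\label{lem-decode}
If $(Q,W)$ is not spoiled, then Decode$(Q,W)$ returns $T|Q$. For every $\epsilon>0$ there is an $m$, depending only on $p$ and $\epsilon$, such that each fixed pair $(Q,W)$ with $|W|=m$ is spoiled with probability at most $\epsilon$.
\end{lemma}

\begin{proof}
For the first claim, it is enough to show that all plausible phylogenies agree on $Q$. Suppose one has an edge separating $a,b$ from $c,d$, and another has an edge separating $a,c$ from $b,d$. The two bipartitions cut $Q\cup W$ into four groups $A\ni a$, $B\ni b$, $C\ni c$, $D\ni d$. On every set in the resulting box, the first phylogeny pairs the taxon from $A$ with the one from $B$, and the second pairs it with the one from $C$. They cannot both agree with more than half of these answers.

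For the second claim, consider a box with $k$ witnesses outside a largest group. That group has at least $m/4+1$ taxa, and the sizes of the other three have product at least $k+1$. The box therefore contains
\[
N\ \ge\ (m/4+1)(k+1)-1\ \ge\ (k+1)m/4
\]
sets. Hoeffding's inequality~\cite{Hoeffding} says that a sum of $N$ independent variables in $[0,1]$ exceeds its mean by $t>0$ or more with probability at most $e^{-2t^2/N}$. So the probability that at least half of the answers in this box are wrong is at most $e^{-N(1-2p)^2/2}$. There are at most $4\binom mk3^k\le(4m)^{k+1}$ boxes with a given $k$. Hence the pair is spoiled with probability at most
\[
\sum_{k\ge0}\rho^{k+1},\qquad\text{where }\rho=4m\,e^{-m(1-2p)^2/8}.
\]
This tends to $0$ as $m$ grows. \qed
\end{proof}

From now on, $m$ is the constant given by the lemma for $\epsilon=2^{-41}$.

\subsection{Walking in the search tree}

Below each leaf of the search tree, append an infinite path of \emph{copies} of that leaf, all with its label. We need not store them, since a position on such a path is a leaf together with a counter. Algorithm~\ref{alg-insert} walks on this extended tree.

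\begin{algorithm}
\caption{Insert$(x)$}\label{alg-insert}
\begin{algorithmic}
\STATE Let $y$ be the root of the search tree.
\FOR{$5h$ steps}
  \STATE Test all conditions~\eqref{eq-accept} of all children of $y$, in a fixed order, using Decode.
  \IF{some child passes its tests}
    \STATE Move $y$ to the first such child.
  \ELSE
    \STATE Move $y$ to its parent, or stay if $y$ is the root.
  \ENDIF
\ENDFOR
\IF{$y$ is an edge of the current phylogeny, or a copy of one}
  \STATE Attach $x$ to that edge and update the search tree by~\eqref{eq-labels}.
\ELSE
  \STATE Stop and report failure.
\ENDIF
\end{algorithmic}
\end{algorithm}

The witnesses of a call Decode$(Q,W)$ are the first $m$ taxa, in a fixed order of $\mathcal S$, that are not in $Q$ and did not occur in either argument of an earlier call of this insertion. It does not matter whether they have been inserted yet. Since every set in a box contains a witness, \emph{the boxes of different calls in one insertion have no set in common}.

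A step makes at most six calls, so an insertion makes at most $30h$ calls and involves at most $30h(m+4)$ taxa. This is less than $n$ for large $n$, so witnesses never run out. To find them, we mark each taxon as it occurs and advance a pointer through $\mathcal S$ past the marked taxa. We erase the marks when the insertion ends. Thus Insert always takes $O(\log n)$ time.

\begin{lemma}\label{lem-walk}
Fix $\pi$ and $i$ with $d_i\le3h$. With probability at least $1-n^{-2}$, the walk for $\pi_{i+1}$ on $Y_i$ ends at $e_i$ or one of its copies.
\end{lemma}

\begin{proof}
Each step has at most four outcomes, so the walk has at most $4^{5h}$ possible routes. A route determines the at most $30h$ pairs $(Q,W)$ used along it. For a fixed route, these pairs are spoiled independently, because their boxes have no set in common. The probability that some route has $h$ or more spoiled pairs is therefore at most
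\[
4^{5h}\,2^{30h}\,\epsilon^h=2^{-h}\le n^{-2}.
\]
Suppose this does not happen.

By Lemma~\ref{lem-path}, the accepting nodes form an infinite path $P$ from the root through $e_i$. Let $z$ be the node of $P$ at depth $5h$. Before each step, the walk is at depth less than $5h$. A step with no spoiled pair moves down $P$ if the walk is on $P$, and moves to the parent otherwise. In both cases the distance to $z$ drops by one. Fewer than $h$ steps have a spoiled pair, and each raises the distance by at most one. The distance starts at $5h$, so it ends below $2h$. Since $z$ is at least $2h$ levels below $e_i$, the walk ends on the path appended to $e_i$. \qed
\end{proof}

\section{Bounding the total error probability}

The complete algorithm draws $\pi$, starts from the single edge $\pi_1\pi_2$, and calls Insert on $\pi_3,\dots,\pi_n$ in order.

\begin{theorem}\label{thm-main}
Fix $p<1/2$. For all sufficiently large $n$ and every phylogeny $T$ on $n$ taxa, this algorithm takes $O(n\log n)$ time in the worst case and returns $T$ with probability at least $1-2/n$.
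\end{theorem}

\begin{proof}
Drawing $\pi$ takes $O(n)$ time, and each insertion takes $O(\log n)$ time.

For $2\le i<n$, let $F_i$ be the event that the walk for $\pi_{i+1}$, when run on the true search tree $Y_i$, ends neither at $e_i$ nor at one of its copies. This event is defined whether or not the earlier insertions succeed. As $\pi$ is independent of the errors, Lemmas~\ref{lem-depth} and~\ref{lem-walk} give $\Pr[F_i]\le2n^{-2}$. Different insertions may read the same answers, but the union bound needs no independence: with probability at least $1-2/n$, no $F_i$ occurs. In that case, by induction on $i$, the algorithm builds every $T_i$ and $Y_i$, and returns $T_n=T$. \qed
\end{proof}

\subsection{A faster decoder for symmetric errors}

The proof of Theorem~\ref{thm-main} is complete, but the constant cost of Decode is very large. A simple vote can replace it if the answers are independent and each wrong topology has probability exactly $p/2$.

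For each $w\in W$ and $t\in Q$, read the answer for $Q$ with $t$ replaced by $w$, and rename $w$ as $t$. Return the most frequent of these $4m$ votes. Suppose that $T|Q=ab|cd$. If $w$ falls on the middle edge of $T|Q$, its four error-free votes are all $ab|cd$. If it falls on any other edge, they are $ab|cd$ twice, $ac|bd$ once and $ad|bc$ once. So without errors the true topology leads each rival by at least $m$ votes. Errors multiply the expected lead by $1-3p/2$. For $p<2/3$, Hoeffding's inequality shows that the true topology fails to win outright with probability at most $2e^{-m(1-3p/2)^2/8}$.

Call $(Q,W)$ spoiled in that event. Every set queried still contains a witness, so the rest of the proof is unchanged. In this model, Theorem~\ref{thm-main} therefore holds for all $p<2/3$, with runtime $O((1-3p/2)^{-2}\,n\log n)$.

\section{Conclusion}

We have reproved the reconstruction theorem of Brown and Truszkowski by decoding single quartets from arbitrary witnesses. Once any quartet can be tested repeatedly on new evidence, what remains is a noisy search in a tree of logarithmic depth. Their consistency theorem for maximum quartet consistency is of interest in its own right, but it is not needed for this purpose, and we have not reproved it.

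We have not optimized constants, and our general decoder is not meant for practical use. It would be interesting to find a decoder as cheap as the vote above that tolerates arbitrary wrong answers for every $p<1/2$.

\begin{thebibliography}{99}

\bibitem{ACLM}
Arvanitakis, D., Chatziafratis, V., Luo, Y., Makarychev, K.: Optimal phylogenetic reconstruction from sampled quartets. arXiv:2604.17461 (2026)

\bibitem{Berry}
Berry, V., Jiang, T., Kearney, P., Li, M., Wareham, T.: Quartet cleaning: improved algorithms and simulations. In: Proc. ESA (1999)

\bibitem{BLR}
Blum, M., Luby, M., Rubinfeld, R.: Self-testing/correcting with applications to numerical problems. J. Comput. Syst. Sci. 47, 549--595 (1993)

\bibitem{BT}
Brown, D.G., Truszkowski, J.: Fast error-tolerant quartet phylogeny algorithms. arXiv:1010.1866 (2010). Journal version: Theor. Comput. Sci. 483, 104--114 (2013)

\bibitem{EK}
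Emamjomeh-Zadeh, E., Kempe, D.: Adaptive hierarchical clustering using ordinal queries. In: Proc. SODA (2018). arXiv:1708.00149

\bibitem{EGS}
Eppstein, D., Goodrich, M.T., Sridhar, V.: Computational geometry with probabilistically noisy primitive operations. In: Proc. WADS (2025). arXiv:2501.07707

\bibitem{FRPU}
Feige, U., Raghavan, P., Peleg, D., Upfal, E.: Computing with noisy information. SIAM J. Comput. 23, 1001--1018 (1994)

\bibitem{Hoeffding}
Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13--30 (1963)

\bibitem{KLW}
Kannan, S.K., Lawler, E.L., Warnow, T.J.: Determining the evolutionary tree using experiments. J. Algorithms 21, 26--50 (1996)

\bibitem{PT}
Pearl, J., Tarsi, M.: Structuring causal trees. J. Complexity 2, 60--77 (1986)

\bibitem{Seidel}
Seidel, R.: Backwards analysis of randomized geometric algorithms. In: Pach, J. (ed.) New Trends in Discrete and Computational Geometry, pp. 37--67. Springer (1993)

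\bibitem{Wu}
Wu, G., Kao, M.Y., Lin, G., You, J.H.: Reconstructing phylogenies from noisy quartets in polynomial time with a high success probability. Algorithms Mol. Biol. 3, article 1 (2008)

\end{thebibliography}
\end{document}
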